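\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gv}{\bm{G}}
\newcommand{\Kv}{\bm{K}}
\newcommand{\qv}{\bm{q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Age-Violation Exponent of Feedback-Free\\ Slotted ALOHA With Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the probability that the age of information exceeds a threshold $\theta$ can decay when $U$ energy-harvesting devices share a slotted channel without feedback and without a common time origin. The battery capacity is fixed, and readings and energy reach each device at rates proportional to $1/U$. The receiver decodes slot by slot and may use capture, but cannot reliably resolve arbitrarily many packets. For $U\ll\theta\ll U^2$, we prove that the minimum violation probability over all policies, with arbitrary memory and possibly different across devices, is $\exp(-(\Gamma+o(1))\theta/U)$. We give $\Gamma$ by a finite-dimensional max--min formula and approach it by switching between two battery-dependent rules. If the devices can store and resend readings and interference never helps decoding, the formula is explicit, and on the collision channel it does not depend on the battery capacity. If the receiver resolves up to $M$ packets per slot and the arrival rates are large enough, $\Gamma$ is of order $M^2$, whereas common battery-dependent transmission probabilities achieve at most order $M$.
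\end{abstract}

\section{Introduction}
A monitoring application usually tolerates stale data up to a deadline. The relevant measure of freshness is then the tail of the age of information (AoI)~\cite{Yates}, known as the age-violation probability (AVP). The AVP has been computed for specific random-access protocols~\cite{Munari}, and the best exponential decay rate of the age tail is known for a centralized scheduler~\cite{Srivastava}. For random access without feedback, optimization has focused on the average AoI. Zhu \emph{et al.}~\cite{Zhu} recently found its minimum within a class of backoff protocols for a large number of devices without energy constraints.

For devices powered by energy harvesting, average-AoI minimization without feedback has been studied for a single sensor with an infinite or a unit battery~\cite{Feng,Arafa}. Ngo \emph{et al.}~\cite{Ngo,NgoJ} considered many such devices that use slotted ALOHA, with a transmission probability that depends on the battery level and a receiver that may exploit capture. They approximated the AVP by treating the interference as independent across slots, and minimized the approximation numerically. The works~\cite{Zhao,Li} analyze the average AoI of related protocols. These studies leave open how small the AVP can be, and whether a device should base its decisions on anything besides its battery level. We are not aware of any matching upper and lower bounds on the AVP over all feedback-free policies.

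This paper answers both questions at the level of the exponent. We use the model of~\cite{Ngo} with $U$ devices, a fixed battery capacity, and reading and harvesting rates proportional to $1/U$. The devices may follow any independent stationary policies. The receiver may be any slot-by-slot decoder whose loss probability in sufficiently crowded slots is bounded away from zero. For thresholds $U\ll\theta\ll U^2$, Theorem~\ref{th:main} shows that the minimum AVP is $\exp(-(\Gamma+o(1))\theta/U)$ with
\[
\Gamma=\max_{\Gv\in\Gc}\min\bigg\{\sum_b G_b\ln\frac{1}{q_b(\Gv)},\ \Lambda(\qv(\Gv))\bigg\}.
\]
Here, $G_b$ is the mean number of packets of energy $b$ per slot, $\Gc$ is a polytope, $q_b(\Gv)$ is the loss probability of such a packet under Poisson interference, and $\Lambda$ is the root of a scalar equation. The first term accounts for a device that transmits as usual and loses every packet. The second is the best exponent of a device that must cope with shortages of energy and readings, but may ignore the interference it causes. In general, the two terms call for different transmission rules. The point of the theorem is that no compromise between these rules is needed. A device can reserve the second rule for the rare occasions on which it falls behind, and then adds almost no interference.

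Theorem~\ref{th:buffer} gives the exponent when devices may store and resend readings, provided that interference never helps decoding. On the collision channel, a unit battery is then as good as any finite battery. With frequent readings, the exponent reaches its ceiling $(\ln2)^2\approx0.48$ once the network harvests $2(\ln 2)^2$ energy units per slot. For a receiver that resolves $M$ packets, and large enough arrival rates, we show that the policies of~\cite{Ngo} miss the optimal exponent by a factor that grows at least linearly in $M$. We also show that Theorem~\ref{th:buffer} can fail when $\theta$ is of order $U^2$.

Several ingredients come from earlier work. The equation for $\Lambda$ is an optimality equation of risk-sensitive control~\cite{Howard}; see~\cite{Borkar} for constrained problems. The use of a costly mode that is entered too rarely to affect an average constraint is familiar from power--delay tradeoffs~\cite{Berry}. Concentration of the instantaneous success probability is used for the average AoI in~\cite{Zhu}. Lemma~\ref{lem:assoc} is inspired by the use of correlation inequalities in group-testing converses~\cite{Aldridge}, and the constant $(\ln2)^2$ also arises in group testing~\cite{AJS}.

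\subsubsection*{Notation}
The integers from $i$ to $j$ form the set $[i:j]$, and $x^+=\max\{x,0\}$. We write $|\bm x|$ for the $\ell_1$ norm and $\ind{\cdot}$ for an indicator. Inequalities and scalar operations on vectors act entrywise. We use three standard facts.
\begin{itemize}
\item \emph{Poisson approximation}~\cite{LeCam}. A sum of independent Bernoulli variables with means $p_v$ is within total variation distance $\sum_vp_v^2$ of the Poisson law with the same mean. Poisson laws with means $x$ and $y$ are within distance $|x-y|$.
\item \emph{Hoeffding's inequality}~\cite{Hoeffding}. A sum of at most $U$ independent variables in $[0,d]$ deviates from its mean by more than $y$ with probability (w.p.) at most $2e^{-2y^2/(Ud^2)}$.
\item \emph{Harris's inequality}~\cite{Harris}. Two nondecreasing functions of independent Bernoulli variables have nonnegative covariance.
\end{itemize}

\section{System Model}\label{sec:model}
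There are $U$ devices and one gateway, and a packet occupies one slot. In slot $s\in\mathbb Z$, a device obtains a reading ($R_s=1$) w.p.\ $\alpha=a/U$ and is offered one energy unit ($H_s=1$) w.p.\ $\eta=\lambda/U$. These Bernoulli variables are all independent. The constants $a,\lambda>0$, the battery capacity $E\ge1$, and the receiver are fixed as $U$ grows. For comparison, the main example in~\cite{Ngo} has $U=1000$, $a\le2.5$, $\lambda=5$, $E=8$, and $\theta=10U$. A superscript identifies the device when needed.

\subsubsection{Energy Harvesting}
Let $B_s\in[0:E]$ be the battery level at the start of slot $s$. Let $X_s\in[0:B_s]$ be the energy of the packet sent in that slot, where $X_s=0$ means silence. A transmitting device does not harvest, so
\[
B_{s+1}=\begin{cases}B_s-X_s,&X_s>0,\\ \min\{B_s+H_s,E\},&X_s=0.\end{cases}
\]

\subsubsection{Medium Access Protocol}
Until Section~\ref{sec:buffer}, a reading is either sent immediately or dropped. At the start of slot $s$, the device selects an \emph{intent} $I_s\in\Ac(B_s)$, the energy it will use if a reading arrives. Thus, $X_s=I_sR_s$. Our results hold both for full discharge, $\Ac(j)=\{0,j\}$, as in~\cite{Ngo}, and for partial discharge, $\Ac(j)=[0:j]$.

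A \emph{policy} is any stationary process $(B_s,I_s,R_s,H_s)$ that obeys these rules and in which $(R_s,H_s)$ is independent of $(B_s,I_s)$ and all earlier variables, taken together. The processes of different devices are independent and may have different laws. Independence expresses the absence of feedback and channel sensing. Stationarity expresses the absence of a common time origin; for example, it allows periodic protocol sequences~\cite{Massey} with uniform random offsets. A policy is \emph{memoryless} if $I_s$ is drawn afresh in each slot from a rule $\phi(\cdot\,|\,B_s)$. The policies in~\cite{Ngo} are memoryless and common to all devices.

Since $B_{s+1}\le B_s-X_s+H_s$, stationarity gives
\begin{equation}\label{eq:energy}
p_u:=\PP[X^u_0>0]\le\EE[X_0^u]\le\eta .
\end{equation}
The \emph{load} is the vector $\Gv=(G_1,\dots,G_E)$ with $G_b=\sum_{u=1}^U\PP[X^u_0=b]$.

Consider a packet of energy $b$ whose slot contains $K_i$ other packets of energy $i$, and let $\Kv=(K_1,\dots,K_E)$. The packet is lost w.p.\ $f_b(\Kv)$. Given the processes of all devices, the outcomes in different slots are independent. We assume the following throughout.

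\begin{assumption}\label{as:rx}
There are $m\ge1$ and $\epsilon>0$ such that $f_b(\Kv)\ge\epsilon$ for all $b$ whenever $|\Kv|\ge m$.
\end{assumption}

The collision channel satisfies this with $m=1$. The successive-cancellation receiver of~\cite{Ngo} also satisfies it, because the signal-to-interference ratio of the first packet it attempts is at most $E/|\Kv|$.

For $\Gv\ge\bm0$, let $q_b(\Gv)=\EE[f_b(\Kv)]$, where the $K_i$ are independent Poisson variables with means $G_i$. Write $\qv(\Gv)=(q_1(\Gv),\dots,q_E(\Gv))$. Then $\qv(\Gv)>\bm0$ for $\Gv\ne\bm0$, and
\begin{equation}\label{eq:lip}
|q_b(\Gv)-q_b(\Gv')|\le|\Gv-\Gv'|.
\end{equation}

\subsubsection{Age of Information}
The AoI of a device exceeds $\theta$ when none of its readings from the last $\theta$ slots has been delivered. Accordingly, let $\zeta_u(\theta)$ be the probability that no reading obtained by device $u$ in slots $1,\dots,\theta$ is delivered in these slots. The AVP is $\zeta(\theta)=\frac1U\sum_u\zeta_u(\theta)$, and $\zeta^*(\theta)$ is its infimum over the policies of all devices. We set $t=\theta/U$. Unless stated otherwise, limits are taken along an arbitrary sequence with
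\begin{equation}\label{eq:regime}
U\to\infty,\qquad t\to\infty,\qquad t/U\to0 .
\end{equation}
In this regime, a term $e^{-cU}$ is negligible compared with $e^{-Ct}$ for all constants $c,C>0$.

For $\qv\in[0,1]^E$, with the convention $q_0=1$, we also define
\[
\tilde\zeta_u(\qv)=\EE\bigg[\prod_{s=1}^{\theta}q_{X^u_s}\bigg].
\]
This is the probability that device $u$ would deliver nothing in the window if its packets of energy $b$ were lost independently w.p.\ $q_b$. Let $J(\Gv,\qv)=\sum_{b=1}^EG_b\ln(1/q_b)$. For $\qv>\bm0$ and policies with load $\Gv$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1U\sum_{u=1}^U\tilde\zeta_u(\qv)\ge e^{-tJ(\Gv,\qv)} .
\end{equation}

\section{Battery Evolution}

\subsubsection{Feasible Loads}
To a rule $\phi$ we associate the continuous-time Markov chain on $[0:E]$ that moves from $j<E$ to $j+1$ at rate $\lambda$, and from $j$ to $j-b$ at rate $a\phi(b|j)$ for $b\ge1$. State $E$ is reachable from every state. Hence, the chain has a unique stationary law $\nu$, and $\nu_E>0$. The probability vector $x(j,b)=\nu_j\phi(b|j)$ satisfies the balance equations
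\begin{equation}\label{eq:cut}
\lambda\sum_{b}x(j,b)=a\sum_{(i,b):\,i-b\le j<i}x(i,b),\qquad j\in[0:E-1].
\end{equation}
Conversely, every probability vector on $\{(j,b):b\in\Ac(j)\}$ that satisfies~\eqref{eq:cut} arises from some rule. Let $\Gc$ be the set of vectors $\Gv$ with $G_b=a\sum_jx(j,b)$ for such an $x$. It is a compact polytope.

\subsubsection{Best Exponent of a Single Device}
Write $j_+=\min\{j+1,E\}$. For $\qv\in(0,1]^E$, a function $h$ on $[0:E]$, and $b\in\Ac(j)$, define
\[
(L_bh)(j)=\lambda\,[h(j_+)-h(j)]+a\,[q_bh(j-b)-h(j)] .
\]

\begin{lemma}[Optimality equation]\label{lem:eig}
For each $\qv\in(0,1]^E$, there is a unique number $\Lambda=\Lambda(\qv)$ for which
\begin{equation}\label{eq:bellman}
\min_{b\in\Ac(j)}(L_bh)(j)=-\Lambda h(j),\qquad j\in[0:E],
\end{equation}
has a strictly positive solution $h$. It lies in $[0,\lambda)$ and is continuous in $\qv$. Moreover, if $0\le\gamma<\min\{a,\lambda\}$ and some $b\in\Ac(E)\setminus\{0\}$ satisfies
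\begin{equation}\label{eq:test}
q_b\le(1-\gamma/\lambda)^b(1-\gamma/a),
\end{equation}
then $\Lambda(\qv)\ge\gamma$.
\end{lemma}

\begin{IEEEproof}
For $\gamma\in[0,\lambda)$, put $z=1-\gamma/\lambda$, $h(0)=1$, and
\[
\lambda h(j+1)=(\lambda+a-\gamma)h(j)-a\min_{b\in\Ac(j)}q_bh(j-b),\qquad j<E .
\]
Since $0\in\Ac(j)$, we have $h(j+1)\ge zh(j)>0$. The pair $(\gamma,h)$ solves~\eqref{eq:bellman} exactly when the continuous function
\[
r(\gamma)=(a-\gamma)h(E)-a\min_{b\in\Ac(E)}q_bh(E-b)
\]
vanishes. Clearly, $r(0)\ge0$. If $z<\min_bq_b$, induction gives $h(j)=z^j$, so $r(\gamma)=-\gamma z^E<0$. A root therefore exists.

The remaining claims follow from a comparison property: if $h'\le h$ and $h'(j)=h(j)$, then $(L_bh')(j)\le(L_bh)(j)$ for all $b$. Let $(\Lambda,h)$ and $(\Lambda',h')$ be positive solutions for $\qv$ and $\qv'$, with operators $L_b$ and $L_b'$. Scale $h'$ so that $h'\le h$ with equality at some $j$. Then
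\[
-\Lambda'h(j)\le\min_b(L'_bh)(j)\le-\Lambda h(j)+a|\qv-\qv'|\max h .
\]
Scaling so that $h'\ge h$ gives the opposite bound. Thus, $|\Lambda-\Lambda'|\le a|\qv-\qv'|\max h/\min h$, which proves uniqueness and continuity.

Under~\eqref{eq:test}, the function $h_0(j)=z^j$ satisfies $(L_0h_0)(j)=-\gamma h_0(j)$ for $j<E$ and $(L_bh_0)(E)\le-\gamma h_0(E)$. Scale $h$ so that $h\le h_0$ with equality at some $j$. Comparison at $j$ gives $-\Lambda\le-\gamma$.
\end{IEEEproof}

The proof shows that $\Lambda(\qv)$ can be computed by bisection on $r$. We next give its operational meaning.

\begin{lemma}[Single-device exponent]\label{lem:single}
Let $h>0$ solve~\eqref{eq:bellman}, let $\psi(j)$ attain the minimum there, and put $\kappa=\max h/\min h$. For all large $U$, all $n$, and conditionally on any history before slot $1$, every policy satisfies
\begin{equation}\label{eq:low}
\EE\bigg[\prod_{s=1}^nq_{X_s}\bigg]\ge\frac1\kappa\Big(1-\frac{\Lambda(\qv)}U-\frac{a\lambda\kappa}{U^2}\Big)^n .
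\end{equation}
If $I_s=\psi(B_s)$ in these slots, then
\begin{equation}\label{eq:up}
\EE\bigg[\prod_{s=1}^nq_{X_s}\bigg]\le\kappa\Big(1-\frac{\Lambda(\qv)}U+\frac{a\lambda\kappa}{U^2}\Big)^n .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given the past and $(B_s,I_s)=(j,b)$, every function $h$ satisfies
\begin{equation}\label{eq:step}
\EE[q_{X_s}h(B_{s+1})]=h(j)+\frac{(L_bh)(j)}U-\ind{b\ge1}\frac{a\lambda}{U^2}[h(j_+)-h(j)] .
\end{equation}
For our $h$, the last term is at most $a\lambda\kappa h(j)/U^2$ in absolute value. Furthermore, $(L_bh)(j)\ge-\Lambda h(j)$, with equality for $b=\psi(j)$. Iterating over $n$ slots and bounding the ratio of two values of $h$ by $\kappa$ proves both claims.
\end{IEEEproof}

\section{Interference Across Slots}
We now relate $\zeta_u$ to $\tilde\zeta_u$. The AVP is exponentially small in $t$, so an additive error that merely vanishes is not sufficient. The next lemma justifies the independence approximation in~\cite[Simplification~1]{Ngo} at the required scale, and for all policies.

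\begin{lemma}[Decoupling]\label{lem:dec}
For every $\delta>0$, there are $c>0$ and $U_0$ such that, for all $U\ge U_0$, $\theta\le U^2$, policies with load $\Gv$, and devices $u$,
\[
\tilde\zeta_u\big((\qv(\Gv)-\delta)^+\big)-e^{-cU}\le\zeta_u(\theta)\le\tilde\zeta_u\big(\min\{1,\qv(\Gv)+\delta\}\big)+e^{-cU}.
\]
\end{lemma}

\begin{IEEEproof}
Condition on the whole process of device $u$. This does not change the law of the other devices. Fix a slot and let $n_b$ be the number of other devices with intent $b$ in it. By stationarity, $\alpha\EE[n_b]\in[G_b-\alpha,G_b]$. By Hoeffding's inequality,
\begin{equation}\label{eq:good}
\sum_{b=1}^E|\alpha n_b-G_b|\le\delta/2+E\alpha
\end{equation}
except w.p.\ at most $\beta=2Ee^{-\delta^2U/(2E^2a^2)}$.

Given the past and the current intents, the numbers $K_b$ of interfering packets are independent binomial variables with parameters $(n_b,\alpha)$. Suppose that~\eqref{eq:good} holds. By Poisson approximation, the conditional loss probability of a packet of energy $b$ then differs from $q_b(\Gv)$ by at most $U\alpha^2+\delta/2+E\alpha$, which is below $\delta$ for large $U$.

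Let $b_1,\dots,b_k$ be the energies of the packets of device $u$ in the window, and let $P_i$ be the probability that the first $i$ of them are lost. We have shown that
\[
(q_{b_i}(\Gv)-\delta)^+P_{i-1}-\beta\le P_i\le\min\{1,q_{b_i}(\Gv)+\delta\}P_{i-1}+\beta .
\]
Iterate, use $k\beta\le U^2\beta\le e^{-cU}$, and average over the process of device $u$.
\end{IEEEproof}

The lower bound in Lemma~\ref{lem:dec} can be uninformative when the load vanishes. Its proof also relies on transmissions being triggered by rare readings. The next two lemmas use only independence, stationarity, and~\eqref{eq:energy}. Write $p_{v,b}=\PP[X_0^v=b]$, and disregard interferers with $p_v=0$.

\begin{lemma}[Positive correlation of losses]\label{lem:assoc}
Let $\eta<1$. Fix a device $u$, slots $s_1<\dots<s_k$, and nondecreasing functions $\chi_1,\dots,\chi_k$ with values in $[0,1]$. Let $\Kv^{(l)}$ count the packets of the other devices in slot $s_l$ by energy, and put $P_i=\EE[\prod_{l\le i}\chi_l(\Kv^{(l)})]$. For each $i\in[1:k]$, there are independent marks $\mu_v\in[0:E]$, $v\ne u$, with
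\begin{equation}\label{eq:marks}
\PP[\mu_v=0]\le k\eta,\qquad(1-k\eta)p_{v,b}\le p_v\PP[\mu_v=b]\le p_{v,b}\quad(b\ge1),
\end{equation}
and with the following property. Let $\xi_v$ be Bernoulli variables with means $p_v$, independent of each other and of the marks. Put $K'_b=\sum_v\xi_v\ind{\mu_v=b}$ and $Q=\EE[\chi_i(\Kv')\mid(\mu_v)_v]$. Then, for every $\rho\ge0$,
\begin{equation}\label{eq:assoc}
P_i\ge\rho\,\big(P_{i-1}-\PP[Q<\rho]\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We generate the pattern $(X^v_{s_1},\dots,X^v_{s_i})$ of each device $v$ from three independent variables $Y^v$, $Z^v$, and $\xi_v$. The vector $Y^v$ has the law of the pattern given $X^v_{s_i}>0$, and $Z^v$ has its law given $X^v_{s_i}=0$. The pattern equals $Y^v$ if $\xi_v=1$ and $Z^v$ otherwise. Let $\mathcal C=\{v:Z^v=\bm0\}$ and $\mu_v=Y^v_i\ind{v\in\mathcal C}$. By the union bound, $\PP[Z^v=\bm0]\ge1-k\eta$, which gives~\eqref{eq:marks}.

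Let $\mathcal H$ be generated by all $Y^v$, all $Z^v$, and the $\xi_v$ with $v\notin\mathcal C$. Given $\mathcal H$, the remaining $\xi_v$ are independent. Changing one of them from $0$ to $1$ replaces an empty pattern, so it only adds packets. Thus, $\Phi=\prod_{l<i}\chi_l(\Kv^{(l)})$ and $\chi_i(\Kv^{(i)})$ are nondecreasing in these variables. Harris's inequality and $\Kv^{(i)}\ge\Kv'$ give
\[
\EE[\Phi\,\chi_i(\Kv^{(i)})\mid\mathcal H]\ge\EE[\Phi\mid\mathcal H]\,Q .
\]
Hence, $P_i\ge\rho\,\EE[\Phi\ind{Q\ge\rho}]$, and~\eqref{eq:assoc} follows from $\Phi\le1$.
\end{IEEEproof}

\begin{lemma}[Vanishing load]\label{lem:zero}
In the regime~\eqref{eq:regime}, if the total load $g=|\Gv|$ tends to $0$, then $\zeta(\theta)\ge e^{-o(t)}$.
\end{lemma}

\begin{IEEEproof}
At least half of the devices have $p_u\le2g/U$. By Markov's inequality, such a device sends $k\le4gt$ packets in the window w.p.\ at least $1/2$. Condition on such a realization of its process. If $k=0$, a violation is certain. Otherwise, $g\ge1/(4t)$, so $gU\to\infty$ and $\eta\le k\eta=o(g)$. All estimates below are uniform in the realization and hold for large $U$.

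Apply Lemma~\ref{lem:assoc} with $\chi_i(\Kv)=\epsilon\ind{|\Kv|\ge m}$, which is at most $f_b(\Kv)$ by Assumption~\ref{as:rx}. Put $g'=\sum_{v\ne u}p_v\ge g/2$ and $V=\sum_vp_v\ind{\mu_v=0}$. For $\tau\ge0$ and $y\in[0,1]$, we have $e^{\tau y}-1\le ye^\tau$. Together with~\eqref{eq:marks}, this gives $\EE[e^{\tau V/\eta}]\le\exp(ke^\tau g')$. Choosing $e^\tau=1/(k\eta)$, we obtain
\[
\PP[V>g'/2]\le(e^2k\eta)^{g'/(2\eta)}\le g^{gU/(4\lambda)}=:\beta .
\]
If $V\le g'/2$, the $p_v$ with $\mu_v\ne0$ sum to at least $g/4$. Considering the event that exactly $m$ of these devices have $\xi_v=1$, we get
\[
Q\ge\epsilon(1-g)\frac{(g/4-m\eta)^m}{m!}\ge g^{m+1}=:\rho .
\]
Since $\rho\le1/2$, iterating~\eqref{eq:assoc} yields $P_k\ge\rho^k-\beta\ge g^{4(m+1)gt}-\beta$. The term $\beta$ is negligible here, because $t=o(U)$ and $gU\to\infty$. Therefore, $\zeta(\theta)\ge\frac18g^{4(m+1)gt}=e^{-o(t)}$.
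\end{IEEEproof}

\section{AVP Analysis}
Define $F(\bm0)=0$ and, for $\Gv\ne\bm0$,
\[
F(\Gv)=\min\big\{J(\Gv,\qv(\Gv)),\ \Lambda(\qv(\Gv))\big\}.
\]
With $g=|\Gv|$, Assumption~\ref{as:rx} gives $q_b(\Gv)\ge\epsilon e^{-g}g^m/m!$. Hence, $J(\Gv,\qv(\Gv))\to0$ as $\Gv\to\bm0$, and $F$ is continuous.

\begin{theorem}[Optimal age-violation exponent]\label{th:main}
Consider the model of Section~\ref{sec:model}, with full or partial discharge and any receiver that satisfies Assumption~\ref{as:rx}. In the regime~\eqref{eq:regime},
\[
-\frac U\theta\ln\zeta^*(\theta)\ \longrightarrow\ \Gamma=\max_{\Gv\in\Gc}F(\Gv).
\]
\end{theorem}

We prove more, namely that $F(\Gv)$ is the best exponent near each load $\Gv$.

\subsubsection{Converse}
We first bound the exponent of arbitrary policies.

\begin{proposition}\label{prop:conv}
In the regime~\eqref{eq:regime}, suppose that the loads $\Gv^U$ of a sequence of policies converge to $\Gv$. Then $\Gv\in\Gc$ and $\limsup-t^{-1}\ln\zeta(\theta)\le F(\Gv)$.
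\end{proposition}

\begin{IEEEproof}
Let $x^U(j,b)=\frac1U\sum_u\PP[B^u_0=j,I^u_0=b]$, so that $G^U_b=a\sum_jx^U(j,b)$. By stationarity, a battery enters and leaves the set $[0:j]$ with equal probability. Thus, for $j<E$,
\[
\lambda\sum_bx^U(j,b)\big(1-\alpha\ind{b\ge1}\big)=a\sum_{(i,b):\,i-b\le j<i}x^U(i,b).
\]
Every limit point of $x^U$ satisfies~\eqref{eq:cut}, so $\Gv\in\Gc$.

If $\Gv=\bm0$, apply Lemma~\ref{lem:zero}. Otherwise, take $\delta>0$ such that $\check\qv=\qv(\Gv)-2\delta>\bm0$. For large $U$, Lemma~\ref{lem:dec} and~\eqref{eq:lip} give $\zeta(\theta)\ge\frac1U\sum_u\tilde\zeta_u(\check\qv)-e^{-cU}$. By~\eqref{eq:jensen} and~\eqref{eq:low}, the average on the right is at least
\[
\exp\big(-t\,[\min\{J(\Gv,\check\qv),\Lambda(\check\qv)\}+o(1)]\big),
\]
compared with which $e^{-cU}$ is negligible. Let $\delta\to0$ and use the continuity of $J$ and $\Lambda$.
\end{IEEEproof}

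\subsubsection{Achievability}
The next result provides a policy that does not depend on the threshold.

\begin{proposition}\label{prop:ach}
Let $\Gv\in\Gc$, $0<\gamma<F(\Gv)$, and $\delta>0$. There are $C,c>0$ such that, for all large $U$, some policy common to all devices has a load within $\delta$ of $\Gv$ and satisfies
\begin{equation}\label{eq:ach}
\zeta(\theta)\le Ce^{-\gamma\theta/U}+e^{-cU}\qquad\text{for all }\theta\le U^2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $\gamma_1\in(\gamma,F(\Gv))$ and put $\sigma=(\gamma_1-\gamma)/2$. Decrease $\delta$, if necessary, so that $\hat\qv=\min\{1,\qv(\Gv)+\delta\}$ satisfies
\begin{equation}\label{eq:slack}
J(\Gv,\hat\qv)>\gamma_1,\qquad\Lambda(\hat\qv)>\gamma_1 .
\end{equation}
Let $\phi$ be a rule that realizes $\Gv$ in the definition of $\Gc$. Let $\psi$ and $\kappa$ be given by Lemma~\ref{lem:single} for $\hat\qv$.

\emph{The policy.} Each device divides time into its own frames of $N=TU$ slots, where $T$ is a large integer that does not depend on $U$. Numbering the slots of a frame from $1$, the device tracks the \emph{deficit}
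\[
D_n=\frac{\gamma_1n}U-\sum_{s=1}^n\ln\frac1{\hat q_{X_s}} .
\]
It draws its intents from $\phi$ until $D_n$ first exceeds $\sigma T$, and uses $\psi$ for the rest of the frame. The battery levels at the frame boundaries form a finite Markov chain. We take this chain to be stationary and give the frames a uniform random offset, independently across devices. The resulting process is stationary.

\emph{Tail bound.} Condition on the history before a frame. Let $\tau$ be the first $n$ with $D_n>\sigma T$, or $N$ if there is none. The deficit grows by at most $\gamma_1/U$ per slot, so for large $U$,
\[
\prod_{s=1}^{\tau}\hat q_{X_s}=e^{D_\tau-\gamma_1\tau/U}\le e^{1+\sigma T-\gamma_1\tau/U}.
\]
Given the history through slot $\tau$, the product over the remaining slots has mean at most $\kappa e^{-\gamma_1(N-\tau)/U}$ for large $U$, by~\eqref{eq:up} and~\eqref{eq:slack}. The product over the whole frame thus has conditional mean at most $\kappa e^{1+\sigma T-\gamma_1T}$. This is at most $e^{-\gamma T}$ once $\sigma T\ge1+\ln\kappa$. A window of $\theta$ slots contains at least $\theta/N-2$ complete frames, and all other factors are at most $1$. Therefore,
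\begin{equation}\label{eq:frames}
\tilde\zeta_u(\hat\qv)\le e^{2\gamma T}e^{-\gamma\theta/U}.
\end{equation}

\emph{Load.} Consider first a frame in which $\phi$ is used throughout, from any initial battery level. Let $A_b(n)$ be the number of packets of energy $b$ in its first $n$ slots. Let $L^\phi$ be the generator of the continuous-time chain associated with $\phi$. Since $\nu$ is its unique stationary law, the range of $L^\phi$ consists of the functions with $\nu$-mean zero. Hence, there is a function $v_b$ with $(L^\phi v_b)(j)=G_b-a\phi(b|j)$.

By~\eqref{eq:step} with $\qv=\bm1$, the increments of $A_b(n)-G_bn/U+v_b(B_{n+1})$ have conditional mean $O(U^{-2})$. Their conditional second moment is $O(U^{-1})$, because a reading or an energy unit arrives w.p.\ $O(U^{-1})$. Doob's $L^2$ inequality for the martingale part gives
\begin{equation}\label{eq:doob}
\EE\Big[\max_{n\le N}|A_b(n)-G_bn/U|\Big]=O\big(\sqrt T+T/U\big),
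\end{equation}
with a constant independent of $T$, $U$, and the initial level. By~\eqref{eq:slack}, the deficit in this frame satisfies $D_n\le\sum_b|A_b(n)-G_bn/U|\ln(1/\hat q_b)$. By Markov's inequality, it exceeds $\sigma T$ at some time w.p.\ $p_{\rm sw}=O(T^{-1/2}+U^{-1})$.

Couple this frame with a frame of the actual policy so that they agree until the switch. Their intents in any given slot differ w.p.\ at most $p_{\rm sw}$. Since $\PP[X_s=b]=\alpha\PP[I_s=b]$, their mean numbers of packets of energy $b$ differ by at most $aTp_{\rm sw}$. The load $\Gv'$ of the policy is the vector of these mean numbers divided by $T$. With~\eqref{eq:doob}, we conclude that $|\Gv'-\Gv|=O(T^{-1/2}+U^{-1})$.

Choose $T$ large enough that also $|\Gv'-\Gv|\le\delta/2$ for large $U$. Lemma~\ref{lem:dec}, applied with $\delta/2$, and~\eqref{eq:lip} give $\zeta_u(\theta)\le\tilde\zeta_u(\hat\qv)+e^{-cU}$. Now~\eqref{eq:ach} follows from~\eqref{eq:frames}.
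\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{prop:ach} gives $\liminf-t^{-1}\ln\zeta^*(\theta)\ge\Gamma$; this bound is trivial if $\Gamma=0$. For the opposite bound, note that $\zeta^*(\theta)\ge(1-\alpha)^\theta>0$ and choose policies with $\zeta(\theta)\le2\zeta^*(\theta)$. Their loads are bounded by~\eqref{eq:energy}. Pass to a subsequence that attains the limit superior and along which the loads converge, and apply Proposition~\ref{prop:conv}.
\end{IEEEproof}

\section{AVP Analysis With Stored Readings}\label{sec:buffer}
We now let a device keep its latest reading and send it in any slot, any number of times, with any energy $X_s\in[0:B_s]$. Policies remain causal, stationary, and independent across devices, and decoding remains slot by slot. Besides $\alpha=a/U$, we allow generation at will, $\alpha=1$, which we denote by $a=\infty$. We call the receiver \emph{monotone} if every $f_b$ is nondecreasing. Define $F_{\rm st}(\bm0)=0$ and, for $\Gv\ne\bm0$,
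\[
F_{\rm st}(\Gv)=\min\bigg\{\sum_{b=1}^EG_b\ln\frac1{q_b(\Gv)},\ \lambda\max_{b\in[1:E]}\big(1-q_b(\Gv)^{1/b}\big)\bigg\}.
\]
Like $F$, this function is continuous.

\begin{theorem}[Optimal exponent with stored readings]\label{th:buffer}
For a monotone receiver that satisfies Assumption~\ref{as:rx}, in the regime~\eqref{eq:regime},
\[
-\frac U\theta\ln\zeta^*(\theta)\ \longrightarrow\ \Gamma_{\rm st}=\min\bigg\{a,\ \max_{\Gv\ge\bm0:\ \sum_bbG_b\le\lambda}F_{\rm st}(\Gv)\bigg\}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Converse.} Consider any sequence of policies. Since $\zeta(\theta)\ge(1-\alpha)^\theta$, its exponent is at most $a$. As before, we may assume that the loads converge to some $\Gv$, and~\eqref{eq:energy} gives $\sum_bbG_b\le\lambda$. Lemma~\ref{lem:zero} covers $\Gv=\bm0$. Otherwise, take $\delta>0$ with $\check\qv=\qv(\Gv)-\delta>\bm0$, and put $\delta'=\delta/(4\lambda^2)$.

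A violation occurs whenever all packets in the window are lost. Condition on the process of device $u$, and suppose that it sends $k\le\delta'U$ packets, with energies $b_1,\dots,b_k$. Apply Lemma~\ref{lem:assoc} with $\chi_i=f_{b_i}$ and let $W_b=\sum_vp_v\ind{\mu_v=b}$. By~\eqref{eq:marks} and~\eqref{eq:energy},
\[
|\EE[\bm W]-\Gv|\le k\eta\lambda+o(1)\le\delta/4+o(1).
\]
The terms of $W_b$ are independent and lie in $[0,\lambda/U]$. By Hoeffding's inequality, $|\bm W-\Gv|\le\delta/2$ except w.p.\ at most $e^{-cU}$, for some $c>0$ and all large $U$. Given the marks, the $K'_b$ are independent sums of Bernoulli variables with means $W_b$, and $\sum_vp_v^2\le\lambda\eta$. By Poisson approximation, $\PP[Q<\check q_{b_i}]\le e^{-cU}$. Iterating~\eqref{eq:assoc} gives $P_k\ge\prod_i\check q_{b_i}-\theta e^{-cU}$.

For every realization, the battery constraint implies
\begin{equation}\label{eq:budget}
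k\le\sum_{s=1}^\theta X_s\le E+\sum_{s=1}^\theta H_s .
\end{equation}
Hence, $\PP[k>\delta'U]\le2^{-\delta'U}\EE[2^k]\le2^{E-\delta'U}e^{\lambda t}$. Averaging over the process of device $u$, we obtain $\zeta_u(\theta)\ge\tilde\zeta_u(\check\qv)-e^{-c'U}$ for some $c'>0$.

By~\eqref{eq:jensen}, the exponent is at most $J(\Gv,\check\qv)$. Next, let $z=\min_b\check q_b^{1/b}$, so that $\check q_b\ge z^b$ for all $b$. By~\eqref{eq:budget}, $\tilde\zeta_u(\check\qv)\ge z^E(1-\eta(1-z))^\theta$, so the exponent is also at most $\lambda(1-z)$. Letting $\delta\to0$ bounds it by $F_{\rm st}(\Gv)$.

\emph{Achievability.} Let $0<\gamma<\gamma'<\Gamma_{\rm st}$. By continuity, there is a $\Gv$ with $F_{\rm st}(\Gv)>\gamma'$ and $\omega:=\sum_bbG_b/\lambda<1$. Consider the model of Section~\ref{sec:model} with partial discharge and a large constant $a'$ in place of $a$. Let $\phi$ be silent below level $E$, and let $\phi(b|E)=G_b/(a'(1-\omega))$ for $b\ge1$. Replacing $b$ energy units takes mean time $b/\lambda$, so
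\[
\nu_E\bigg(1+\sum_ba'\phi(b|E)\frac b\lambda\bigg)=1 .
\]
Thus, $\nu_E=1-\omega$ and $\phi$ realizes $\Gv$. Some $b$ satisfies $q_b(\Gv)<(1-\gamma'/\lambda)^b$. By~\eqref{eq:test}, $\Lambda(\qv(\Gv))\ge\gamma'$ for large $a'$. Proposition~\ref{prop:ach} therefore applies to $\Gv$ and $\gamma$.

Each device runs the resulting policy on privately generated Bernoulli variables with mean $a'/U$ in place of $R_s$, and always sends its latest reading. Its successes are then independent of its readings. Conditioning on the first reading in the window and using~\eqref{eq:ach}, we get
\[
\zeta(\theta)\le(1-\alpha)^\theta+e^{-cU}+C\sum_{n=0}^{\theta-1}\alpha(1-\alpha)^ne^{-\gamma(\theta-n)/U}.
\]
The right-hand side is $O(e^{-\gamma t})$ because $\gamma<a$.
\end{IEEEproof}

\section{Examples}
We evaluate the exponents for the \emph{$M$-packet receiver}, $f_b(\Kv)=\ind{|\Kv|\ge M}$, which decodes a slot if and only if it holds at most $M$ packets. The case $M=1$ is the collision channel. Let $Q_M(g)$ be the probability that a Poisson variable with mean $g$ is at least $M$. Then $q_b(\Gv)=Q_M(|\Gv|)$.

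\subsection{The Value of Memory}
Let $\Gamma_M=\max_{g>0}g\ln(1/Q_M(g))$, and let $g_M$ be a maximizer. For $M=1$, the substitution $y=e^{-g}$ turns the objective into $\ln y\,\ln(1-y)$, which increases on $(0,1/2)$ and decreases on $(1/2,1)$. Thus, $g_1=\ln2$ and $\Gamma_1=(\ln2)^2$.

\begin{corollary}\label{cor:mpr}
Consider the $M$-packet receiver in the setting of Theorem~\ref{th:main}.
\begin{enumerate}
\item[i)] We have $0.16M^2\le\Gamma_M\le(\ln2)^2M^2$.
\item[ii)] We have $\Gamma\le\Gamma_M$. Equality holds if $a,\lambda>\Gamma_M$ and
\begin{equation}\label{eq:sat}
(1-\Gamma_M/\lambda)^E(1-\Gamma_M/a)\ge Q_M(g_M),
\end{equation}
and hence for all sufficiently large $a$ and $\lambda$.
\item[iii)] If all devices use the same memoryless rule, which may depend on $U$, then $\limsup-t^{-1}\ln\zeta(\theta)\le(E+1)M$ for all $a$ and $\lambda$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
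i) The Chernoff bound gives $Q_M(M/5)\le e^{-M(\ln5-4/5)}\le e^{-0.8M}$, which proves the lower bound. Splitting the Poisson variable into $M$ independent parts gives $Q_M(g)\ge(1-e^{-g/M})^M$. Hence, $\Gamma_M\le M^2\Gamma_1$.

ii) The first term of $F$ is at most $\Gamma_M$. Condition~\eqref{eq:sat} and $1-y\le e^{-y}$ imply $E/\lambda+1/a\le1/g_M$. Consider the rule that transmits only at level $E$, w.p.\ $p$ and with energy $E$. Its total load is $(E/\lambda+1/(ap))^{-1}$, which equals $g_M$ for some $p\in(0,1]$. At this load, $J=\Gamma_M$, and $\Lambda\ge\Gamma_M$ by~\eqref{eq:test}.

iii) Pass to a subsequence that attains the limit superior and along which the rules converge to $\phi$ and the battery distributions to $\nu$. As in Proposition~\ref{prop:conv}, $\nu_j\phi(b|j)$ satisfies~\eqref{eq:cut}. Let $g$ be the limiting total load. If $g=0$, the exponent is $0$. Otherwise, it is at most $\min\{g\ln(1/Q_M(g)),\lambda\}$.

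Let $r=a(1-\phi(0|E))$. A device starts the window with a full battery and remains silent w.p.\ $e^{-t(r+o(1))}$, since $\nu_E>0$. The exponent is therefore also at most $r$. We have $r\nu_E\le g$, and~\eqref{eq:cut} gives $\lambda\nu_j\le g$ for $j<E$. Summing yields $\min\{\lambda,r\}\le(E+1)g$, which settles the case $g\le M$.

If $g>M$, then $Q_M(g)\ge1/2$, because a Poisson variable with integer mean $M$ has median $M$. Hence,
\[
g\ln\frac1{Q_M(g)}\le2g(1-Q_M(g))=2\sum_{n=1}^Mn\frac{e^{-g}g^n}{n!}\le2M\le(E+1)M .
\]
\end{IEEEproof}

When~\eqref{eq:sat} holds with $a,\lambda>\Gamma_M$, the optimal exponent is thus at least $0.16M/(E+1)$ times that of any choice of the transmission probabilities in~\cite{Ngo}.

\subsection{The Value of Battery Capacity}
For the $M$-packet receiver, the inner maximum in $F_{\rm st}$ is attained at $b=1$, and every total load $g\le\lambda$ is feasible with packets of unit energy. Hence, $\Gamma_{\rm st}$ is the same for all $E\ge1$. On the collision channel it takes the following form.

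\begin{corollary}
Consider the collision channel in the setting of Theorem~\ref{th:buffer}. For every $E\ge1$,
\[
\Gamma_{\rm st}=\begin{cases}\min\{a,(\ln2)^2\},&\lambda\ge2(\ln2)^2,\\ \min\{a,\lambda e^{-g^*}\},&\lambda<2(\ln2)^2,\end{cases}
\]
where $g^*$ is the unique solution in $(0,\ln2)$ of $-ge^g\ln(1-e^{-g})=\lambda$.
\end{corollary}

\begin{IEEEproof}
We maximize $\min\{-g\ln(1-e^{-g}),\lambda e^{-g}\}$ over $g\le\lambda$. The first term increases up to its maximum at $g=\ln2$, and the second decreases. If $\lambda\ge2(\ln2)^2$, then $g=\ln2$ is feasible and the second term is at least the first there. Otherwise, the two terms cross at $g^*$. This point is feasible because $-e^g\ln(1-e^{-g})\ge1$.
\end{IEEEproof}

\subsection{Longer Thresholds}
Finally, we show that the restriction $\theta=o(U^2)$ in Theorem~\ref{th:buffer} cannot be removed. We use extended prime sequences~\cite{Kwong}; see~\cite{Liu} for the AoI under protocol sequences without energy constraints.

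\begin{proposition}
On the collision channel with generation at will, $\zeta^*(\theta)\le e^{-\lambda\theta/(32U)}$ for all $U>\lambda$ and $\theta\ge32U^2$. For $\lambda\ge16$, the exponent $\lambda/32$ exceeds $\Gamma_{\rm st}=(\ln2)^2$.
\end{proposition}

\begin{IEEEproof}
Take a prime $p$ with $2U<p<4U$. Device $u$ selects the slots $i(2p-1)+(ui\bmod p)$, $i\in[0:p-1]$. It repeats them with period $P=p(2p-1)\le32U^2$ and applies a uniform random shift. It sends a packet of unit energy in each selected slot in which its battery is not empty.

Two devices $u\ne v$ share at most one selected slot per period. Indeed, suppose that the indices $i$ and $i'$ give the same slot. The number $d=(ui\bmod p)-(vi'\bmod p)$ lies in $[1-p:p-1]$, so the relative shift determines both $d$ and $i-i'$ modulo $p$. The congruence $ui-vi'\equiv d\pmod p$ then determines $i$.

Each device thus has at least $U$ unshared selected slots per period. Each of them is immediately preceded by at least $p-1\ge2U$ slots in which the device is silent. A violation requires that no energy arrive in these disjoint intervals, for all unshared selected slots in the window. Hence, $\zeta(\theta)\le(1-\eta)^{2U^2\lfloor\theta/P\rfloor}$. The claim follows from $\lfloor\theta/P\rfloor\ge\theta/(64U^2)$.
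\end{IEEEproof}

\section{Conclusions}
We found the optimal age-violation exponent of feedback-free slotted ALOHA with energy harvesting, for fixed batteries, slot-by-slot decoding, no common time origin, and thresholds $U\ll\theta\ll U^2$. The analysis shows that i) at a given load, the best exponent is the smaller of a packet-loss term and a shortage term, ii) it is approached by switching between two battery-dependent rules according to a locally computed deficit, iii) a common rule based on the battery level alone can be suboptimal by an arbitrarily large factor, and iv) with stored readings on the collision channel, the battery capacity does not affect the exponent. Our results concern the exponent only. The prefactor of the minimum AVP, and the optimal exponent for thresholds of order $U^2$ or larger, remain open.

\end{document}
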